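# On Adaptive Metropolis Algorithms That Never Stop Adapting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a Random Walk Metropolis algorithm can keep adapting its scale at a constant rate and still sample exactly from its target. The scale is picked from a finite list by a time-homogeneous rule, which may use past increments, density ratios and acceptances, and which forgets its initial state. We prove that only two things can happen. Either the rule is exact and uses the scales with frequencies that depend neither on the target nor on the current position, or its stationary bias in total variation is arbitrarily close to 1 on suitable targets. Thus a rule that learns which scale to prefer, however slowly, can be completely wrong. We then determine, by a criterion of linear algebra, all exact rules that have finite memory and see only acceptances and rejections. Some of them react to every outcome. A rule of this kind that is exact with normal proposals near a single target is exact for all targets and all Metropolis-Hastings proposals.

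Key words: Adaptive Markov Chain Monte Carlo, Diminishing Adaptation, Metropolis algorithm, Stationary Bias, Finite Memory.

MSC Numbers: 65C05, 65C40, 60J05, 60J22

## 1 Introduction

Adaptive Markov Chain Monte Carlo (MCMC) algorithms use their own output to tune their transition kernels. A standard goal is to find a scale at which the Random Walk Metropolis (RWM) algorithm accepts about 23.4% of its proposals (Roberts et al. (1997)). Following Haario et al. (2001), the convergence theory mostly requires that the adaptation die out. See Andrieu and Moulines (2006), Roberts and Rosenthal (2007), and Laitinen and Vihola (2024) for an averaged form of this requirement.

Atchadé and Rosenthal (2005) motivate the requirement with an example of G.O. Roberts, in which a long step is proposed after an acceptance and a short one after a rejection. Both kernels preserve the target, yet the adaptive process does not. They attribute the failure to the fact that the kernels never settle. This leaves a question: was the rule merely a poor one? A more careful rule might keep reacting to its acceptances, and so find a good scale, in such a way that the errors cancel.

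We show that reacting is possible but learning is not. Theorem 3.1 concerns RWM with finitely many scales, controlled by a rule with a general memory space. Unless the stationary bias comes arbitrarily close to its largest possible value, the bias is zero, the scale is independent of the position, and its law is the same for all targets. Theorem 4.1 identifies the exact rules in the class suggested by Roberts' example, namely finite automata driven by acceptances and rejections. It also shows that any other rule in this class is biased on arbitrarily small perturbations of every positive continuous target.

The negative results known to us concern particular rules. Besides Roberts' example, see Gelfand and Sahu (1994), Andrieu and Thoms (2008), and the experiments of Miller et al. (2000). Closest in spirit is Neal (2005), who argues informally that rules based on recent rejections linger where they select small steps. Our proof starts from an imbalance of this kind, and shows that no design can cancel it. Brown and Rosenthal (2024) give lower bounds valid for all adaptation strategies, but these concern rates of convergence and arise from the tails of the target.

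There are also exact methods that adapt indefinitely by leaving our setting. They use regeneration (Gilks et al. (1998)), independence proposals (Holden et al. (2009)), or modified Metropolis updates (Tierney and Mira (1999), Neal (2005)). Theorem 3.1 shows that some such additional ingredient is needed.

Section 2 presents two exact rules. Section 3 proves the general dichotomy. Section 4 treats finite acceptance-driven rules, and Section 5 works out the criterion for rules with short memory.

## 2 Two Exact Examples

Consider $k$ Metropolis-Hastings kernels with a common target $\pi$. Let $I_n$ be the label of the kernel used to go from $X_n$ to $X_{n+1}$. Put $\xi_{n+1}=1$ if that proposal is accepted and $\xi_{n+1}=0$ otherwise. Roberts' rule is $I_{n+1}=1+\xi_{n+1}$. Compare it with the following.

**Algorithm 2.1.**

1. Obtain $X_{n+1}$ from $X_n$ using kernel $I_n$.
2. Set $I_{n+1}=I_{n-1}+\xi_{n+1}$ modulo $k$.

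Every outcome determines the next kernel, and the adaptation never diminishes. Suppose, however, that $X_n\sim\pi$ and that $I_{n-1},I_n$ are uniform, all three being independent. Then $X_{n+1}$ has law $\pi$ and is independent of $I_n$. Since $I_{n-1}$ played no part in the move, $I_{n+1}$ is uniform and independent of $(X_{n+1},I_n)$. So the product law is invariant, whatever the target. Murray and Elliott (2012) use the same device, modular addition to a uniform variable, to drive a chain with a dependent external stream.

The second example works for a different reason. Here $k=2$.

**Algorithm 2.2.** Repeat the following block of three moves.

1. Use the two kernels once each, in uniformly random order.
2. If both proposals were rejected, use again the kernel that came first. Otherwise use a kernel chosen uniformly at random.

From any starting point, the probability of two rejections is the same for both orders. The third kernel is therefore uniform and independent of the current position, and each of the three moves preserves $\pi$.

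Neither rule comes to prefer the better kernel. We now show that this cannot be remedied.

## 3 A General Dichotomy

Fix $d\ge1$ and scales $0<\sigma_1<\dots<\sigma_k$. Let $q_i$ be the density of $\mathcal N(0,\sigma_i^2\,\mathrm{Id})$ on $\mathbb R^d$, and put $\beta_i=\sigma_i^{-2}$. A target is an integrable function $\pi\ge0$ with positive integral. We write $\bar\pi$ for the normalized distribution and $\mathcal X_\pi=\{\pi>0\}$.

A *rule* consists of a measurable memory space $\mathcal S$, a measurable map $\iota:\mathcal S\to\{1,\dots,k\}$, and a Markov kernel $T$ that updates the memory as follows.

**Algorithm 3.1.** Given $(X_n,S_n)\in\mathcal X_\pi\times\mathcal S$:

1. Put $I_n=\iota(S_n)$ and draw $Y_{n+1}\sim\mathcal N(X_n,\sigma_{I_n}^2\mathrm{Id})$.
2. With probability $\min\{1,\pi(Y_{n+1})/\pi(X_n)\}$ set $(X_{n+1},\xi_{n+1})=(Y_{n+1},1)$. Otherwise set $(X_{n+1},\xi_{n+1})=(X_n,0)$.
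3. Draw $S_{n+1}\sim T\big(S_n,\;Y_{n+1}-X_n,\;\pi(Y_{n+1})/\pi(X_n),\;\xi_{n+1};\;\cdot\,\big)$.

The pair $(X_n,S_n)$ is a Markov chain. Its kernel $K_\pi$ is unchanged when $\pi$ is multiplied by a constant, and is translated when $\pi$ is translated. The rule is *exact* for $\pi$ if $K_\pi$ has an invariant probability with first marginal $\bar\pi$.

Let $\mathcal C$ be the class of targets such that $\mathcal X_\pi$ is compact and the restriction of $\pi$ to $\mathcal X_\pi$ is continuous. We assume that on these targets the algorithm forgets where it started.

**Assumption A1:** *For each $\pi\in\mathcal C$ there are an integer $m\ge 1$ and a nonzero measure $\varphi$ such that $\frac1m\sum_{n=1}^mK_\pi^n((x,s),\cdot)\ge\varphi$ for all $(x,s)\in\mathcal X_\pi\times\mathcal S$.*

No uniformity in $\pi$ is required. Write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. The averaged kernel in (A1) is a strict contraction for this distance and commutes with $K_\pi$. Hence $K_\pi$ has a unique invariant probability $\nu_\pi$, and there is $C_\pi<\infty$ such that every probability $\nu$ satisfies

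$$\|\nu-\nu_\pi\|\le C_\pi\|\nu-\nu K_\pi\|.\tag{3.1}$$

The *bias* of the rule is $b(\pi)=\|\nu_\pi(\cdot\times\mathcal S)-\bar\pi\|\in[0,1]$.

**Theorem 3.1.** *Under (A1), exactly one of the following holds.*

*(i) There is a probability vector $\rho$ such that, for every $\pi\in\mathcal C$, the law of $(X,\iota(S))$ under $\nu_\pi$ is $\bar\pi\otimes\rho$.*

*(ii) $\sup_{\pi\in\mathcal C}b(\pi)=1$.*

**Remark 3.1.**

1. In case (i), the stationary law of $(X_n,I_n,X_{n+1})$ is the one obtained by drawing the scales independently from $\rho$. In particular, the adaptation has no effect on the acceptance rate or the mean squared jump.

2. (A1) holds if the memory is the list of the last $r$ increments, ratios and outcomes, and the scale is any function of this list. Indeed, $q_i\ge cq_1$ for some $c>0$, the first move has a density bounded below on $\mathcal X_\pi$, and $r$ further moves overwrite the memory.

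3. Take Algorithm 4.1 of Atchadé and Rosenthal (2005) with a constant gain $\gamma>0$. Thus $S_{n+1}$ is the projection on $[\sigma_1,\sigma_k]$ of $S_n+\gamma(\alpha_{n+1}-\bar\tau)$, where $\alpha_{n+1}$ is the acceptance probability and $0<\bar\tau<1$. Let $k\ge2$ and use the listed scale nearest to $S_n$. A long enough run of proposals outside $\mathcal X_\pi$ resets the memory to $\sigma_1$, which gives (A1). If $\pi$ is uniform on a ball, $\sigma_k$ has positive frequency, and this frequency tends to 0 as the ball shrinks. So (ii) holds, however small $\gamma$ is.

4. The theorem is a worst-case statement. The targets constructed for (ii) have many separated modes, and the bias on a given simple target may be small. The proof uses the finiteness of the list of scales, and we make no claim about a continuum of scales.

We begin with two lemmas.

**Lemma 3.1.** *Let $\pi\in\mathcal C$ and $E=\mathcal X_\pi\times\mathcal S$. Let $K$ be a Markov kernel on a space containing $E$, with an invariant probability $\nu$ such that $\nu(E)>0$. If $\|K(e,\cdot)-K_\pi(e,\cdot)\|\le\varepsilon$ for all $e\in E$, then $\|\nu(\cdot\mid E)-\nu_\pi\|\le C_\pi\varepsilon$.*

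*Proof.* Put $\nu'=\nu(\cdot\mid E)$. For $A\subset E$, invariance gives $\nu'(A)\ge\nu'K(A)\ge\nu'K_\pi(A)-\varepsilon$. Both $\nu'$ and $\nu'K_\pi$ are probabilities on $E$, so their distance is at most $\varepsilon$. Apply (3.1). □

**Lemma 3.2.** *Let $F$ be the Laplace transform of a finite signed measure $\lambda$ with compact support in $\mathbb R^n$. If $F(w)\ne0$, there is $A<\infty$ such that $|F(\ell w)|\ge e^{-A\ell}$ along a sequence $\ell\to\infty$.*

*Proof.* The function $f(\zeta)=e^{A\zeta}F(\zeta w)$ is entire of exponential type, and is bounded by $|\lambda|(\mathbb R^n)$ on the imaginary axis. If the conclusion fails, $f$ is bounded on the positive real axis for every $A$. The Phragmén-Lindelöf theorem, applied in two quadrants and then in the right half-plane, gives $|f(1)|\le|\lambda|(\mathbb R^n)$. Letting $A\to\infty$ gives $F(w)=0$. □

Write $\nu_i^\pi(A)=\nu_\pi(X\in A,\ \iota(S)=i)$, and let $\rho_i(\pi)$ be the mass of $\nu_i^\pi$.

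We shall assemble targets in $\mathcal C$ from *pieces* $c\,\pi(\cdot-u)$ whose supports are at least $\ell/2$ apart, where $\ell\to\infty$. A quantity is *negligible* if it is $O(e^{-\delta\ell^2})$ for some $\delta>0$. The symbol $\eta$ denotes a negligible quantity, which may change at each occurrence. Note that $e^{O(\ell)}\eta$ is negligible.

Each piece has positive stationary mass, because it can be entered from anywhere in one step. From a given piece, a proposal reaches another piece with negligible probability. By Lemma 3.1, conditionally on $X$ lying in the piece $c\,\pi(\cdot-u)$, the stationary law of $(X-u,S)$ is therefore within a negligible distance of $\nu_\pi$. The bound does not depend on $c$, on $u$, or on the number and heights of the other pieces.

The *flow* from $A$ to $A'$ is the stationary probability that $X_n\in A$ and $X_{n+1}\in A'$. The flow out of any set equals the flow into it.

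Let $\pi\in\mathcal C$ have integral 1, let $H=\max\pi$, and let $B$ be a closed ball centred at 0. For $L\in\mathbb R^d$ define

$$U_i(L)=\iint q_i(L+y-x)\,\nu_i^\pi(dx)\,\mathbf 1_B(y)\,dy,\qquad U_i'(L)=\iint q_i(L+y-x)\,\pi(x)\,dx\,\nu_i^{\mathbf 1_B}(dy).$$

Since $q_i(L+w)=e^{-\beta_i|L|^2/2}e^{-\beta_iL\cdot w}q_i(w)$, the functions $e^{\beta_i|L|^2/2}U_i$ and $e^{\beta_i|L|^2/2}U_i'$ are Laplace transforms of compactly supported measures. Each is either identically zero or of size $e^{O(|L|)}$, both from above and from below.

Suppose that a target contains the pieces $c\,\pi(\cdot-u)$ and $c'\mathbf 1_B(\cdot-u-L)$, with $c'\ge cH$ and $|L|$ of order $\ell$. Let $p,p'$ be their stationary masses. A proposal from the first piece to the second is always accepted. A proposal back to $u+x$ is accepted with probability $c\pi(x)/c'$. The flows carried by scale $i$ in the two directions are thus

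$$p\,U_i(L)+e^{-\beta_i|L|^2/2}\eta\qquad\text{and}\qquad \frac c{c'}\,p'\,U_i'(L)+e^{-\beta_i|L|^2/2}\eta.\tag{3.2}$$

The flows carried by scales smaller than $\sigma_i$ can be absorbed in these error terms.

**Lemma 3.3.** *If, for every $B$, the function $U_i$ is a constant multiple of $U_i'$, then $\nu_i^\pi=\rho_i(\pi)\bar\pi$.*

*Proof.* We may assume $\rho_i(\pi)>0$. Convolution with $q_i$ is injective on finite measures. After normalizing, we find that $X-Y$ and $X'-Y'$ have the same law, where $X\sim\nu_i^\pi/\rho_i(\pi)$, $X'\sim\bar\pi$, and $Y,Y'$ take values in $B$. Let the radius of $B$ tend to 0. □

*Proof of Theorem 3.1.* The two cases exclude each other. We assume $\sup_{\mathcal C}b<1$ and prove (i). A scale with frequency zero on every target in $\mathcal C$ never carries any flow. Ignoring such scales, we may suppose that $\rho_k(\pi)>0$ for some $\pi$.

*Step 1: $\rho_k$ is positive on every target.* Suppose that $\rho_k(\pi)>0=\rho_k(\pi')$, with both targets normalized. Fix $c>0$ and consider $\pi+c\,\pi'(\cdot-L)$, where $|L|=\ell$. If $p$ is the stationary mass of the first piece, the flow out of it is at least $p\,e^{-\beta_k\ell^2/2-O(\ell)}$. The flow back is $e^{-\beta_k\ell^2/2}\eta$, because scale $k$ has negligible frequency in the second piece. Hence $p\to0$, whereas the target gives the first piece mass $1/(1+c)$. As $c$ is arbitrary, $\sup b=1$, a contradiction.

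*Step 2: $\nu_k^\pi=\rho_k(\pi)\bar\pi$ for every $\pi\in\mathcal C$.* By Lemma 3.3 it suffices to show that $R=U_k/U_k'$ is constant. Suppose it is not. Then

$$F(L,L')=e^{\beta_k(|L|^2+|L'|^2)/2}\big[U_k(L)U_k'(L')-U_k'(L)U_k(L')\big]$$

is the Laplace transform of a nonzero compactly supported signed measure. Being analytic, it is nonzero on a dense set. Choose $w,w'$ such that $F(w,w')\ne0$ and $|w-w_0|,|w'+w_0|<1/10$ for some unit vector $w_0$. Put

$$L=\ell w,\qquad L'=\ell w',\qquad\kappa=R(L)/R(L').$$

By Lemma 3.2, after interchanging $w$ and $w'$ if necessary, there is a sequence $\ell\to\infty$ along which

$$e^{-O(\ell)}\le\log\kappa\le O(\ell).\tag{3.3}$$

We amplify this small imbalance by repetition. Fix $\Lambda>1$, and let $n$ be the least integer with $\kappa^{n/2}\ge\Lambda$. By (3.3), both $n$ and $\kappa^n$ are at most $e^{O(\ell)}$. With $u_j=j(L-L')$, consider the target

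$$\Pi=\sum_{j=1}^{2n}\kappa^{-j/2}\big[\pi(\cdot-u_j)+H\,\mathbf 1_B(\cdot-u_j-L)\big].$$

Copies of $\pi$ and balls alternate along the direction $w_0$. Ball $j$ is displaced by $L$ from copy $j$ and by $L'$ from copy $j+1$. Consecutive centres are at most $1.1\ell$ apart, and all other pairs of centres are at least $1.8\ell$ apart. The total flow between nonconsecutive pieces is thus at most $e^{-\beta_k(1.8\ell)^2/2+O(\ell)}$, which can be absorbed in the errors of (3.2) for $i=k$.

Let $p_j$ and $p_j'$ be the stationary masses of copy $j$ and ball $j$. Equate the two flows across the cut just before ball $j$, and then across the cut just after it. Uniformly in $j$, this gives

$$p_j'=H\,R(L)\,p_j+\eta,\qquad p_{j+1}=\frac{\kappa^{-1/2}}{H\,R(L')}\,p_j'+\eta=\kappa^{1/2}p_j+\eta .$$

So the stationary masses grow along the row while the target masses decrease. Iterating $n$ times and summing over $j$ multiplies the errors by at most $e^{O(\ell)}$. The stationary mass $P$ of the first $n$ copies and balls therefore satisfies $1-P=\kappa^{n/2}P+\eta$, whence $P\le1/(1+\Lambda)+o(1)$. The same set has $\bar\Pi$-mass $\kappa^{n/2}/(1+\kappa^{n/2})\ge\Lambda/(1+\Lambda)$. As $\Lambda$ is arbitrary, $\sup b=1$, a contradiction.

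*Step 3: the smaller scales.* We show by downward induction on $j$ that there is a constant $r_j$ with $\nu_j^\pi=r_j\,\rho_k(\pi)\,\bar\pi$ for all $\pi\in\mathcal C$. Step 2 is the case $j=k$. Suppose the claim holds for all indices above $j$. Consider $\Pi=\pi+H\mathbf 1_B(\cdot-L)$ with $|L|=\ell$, and let $p,p'$ be the stationary masses of its two pieces.

Since $\nu_k^\Pi$ is a positive multiple of $\bar\Pi$, it gives the pieces masses in the ratio $1:H|B|$. Hence

$$\frac{p'}p=H|B|\,\frac{\rho_k(\pi)}{\rho_k(\mathbf 1_B)}+\eta,$$

and in particular $p$ stays away from 0. For $i>j$, the measure $\nu_i^\Pi$ is a multiple of $\bar\Pi$. By reversibility of the Metropolis kernel, scale $i$ then carries exactly equal flows in the two directions. The flows carried by the scales $1,\dots,j$ together must therefore balance, and (3.2) gives

$$e^{\beta_j|L|^2/2}\Big[U_j(L)-|B|\,\frac{\rho_k(\pi)}{\rho_k(\mathbf 1_B)}\,U_j'(L)\Big]=\eta .$$

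By Lemma 3.2 the bracket vanishes for all $L$. Lemma 3.3 gives $\nu_j^\pi=\rho_j(\pi)\bar\pi$. Integrating the bracket over $L$ gives $\rho_j(\pi)/\rho_k(\pi)=\rho_j(\mathbf 1_B)/\rho_k(\mathbf 1_B)$, which does not depend on $\pi$. This completes the induction.

Finally, $\rho_k(\pi)\sum_jr_j=1$, so (i) holds. □

## 4 Application to Acceptance-Driven Rules

We now determine which side of the dichotomy a rule falls on, when it has finite memory and sees only the outcomes $\xi_n$.

### 4.1 The balance condition

A *finite rule* consists of a finite set $\mathcal S$, a map $\iota:\mathcal S\to\{1,\dots,k\}$, and two stochastic matrices $T^+,T^-$ on $\mathcal S$. The memory is updated by $T^+$ after an acceptance and by $T^-$ after a rejection. We require $\frac12(T^++T^-)$ to be irreducible and denote its stationary row vector by $\mu$. Thus $\mu$ describes the memory when the outcomes are replaced by fair coin tosses. Let $D_i$ be the diagonal indicator matrix of $\{\iota=i\}$, and put $M_i^\pm=D_iT^\pm$.

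A finite rule can control any $k$ Metropolis-Hastings kernels with a common target $\bar\pi$, on any measurable space. Let $A_i(x,dy)$ be the accepted part of kernel $i$, and let $a_i(x)$ be its mass. Write a joint law of position and memory as $\bar\pi(dx)h(x)$, with $h(x)$ a row vector indexed by $\mathcal S$. Since $\bar\pi(dx)A_i(x,dy)$ is symmetric, this law is invariant if and only if

$$h(y)=\sum_i\int A_i(y,dx)\,h(x)M_i^++\sum_i(1-a_i(y))\,h(y)M_i^-\qquad\bar\pi\text{-a.e.}\tag{4.1}$$

Exactness means that (4.1) has a solution whose values are probability vectors.

For $a\in(0,1]^k$ define the nonnegative matrices

$$N(a)=\Big(\mathrm{Id}-\sum_i(1-a_i)M_i^-\Big)^{-1},\qquad\Gamma(a)=\sum_ia_iM_i^+N(a).$$

The matrix $N(a)$ counts the expected visits to each memory state during one stay at a point where the acceptance probabilities are $a_1,\dots,a_k$. Let $V$ be the smallest linear space of column vectors that contains the all-ones vector $\mathbf 1$ and is mapped into itself by every $M_i^+N(a)$. We call the rule **balanced** if

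$$\mu\,\Gamma(a)\,v=\mu\,v\qquad\text{for all }a\in(0,1]^k,\ v\in V.\tag{4.2}$$

After multiplication by $\det N(a)^{-1}$, all these expressions are polynomials in $a$ of degree at most $|\mathcal S|$. So $V$ can be computed, and (4.2) checked, by finitely many operations of linear algebra.

With the normal proposals of Section 3, both outcomes have positive probability at every point of $\mathcal X_\pi$, and an accepted move can reach any non-null subset of $\mathcal X_\pi$. The joint chain is therefore $\bar\pi\otimes\delta_{s}$-irreducible whenever column $s$ of $T^+$ is nonzero. It thus has at most one invariant probability. For $\pi\in\mathcal C$, the probabilities and densities just mentioned are bounded below, so (A1) holds.

Let $\mathcal G$ be the class of smooth positive targets on $\mathbb R^d$ that equal a multiple of $e^{-|x|^2/2}$ outside a compact set. They satisfy the tail assumption (A2.1) of Atchadé and Rosenthal (2005). For $\pi\in\mathcal G$, each of the $k$ RWM kernels satisfies a geometric drift condition with the same function $\pi^{-1/2}$ (Jarner and Hansen (2000)). The joint chain is Feller, so it has an invariant probability, and $b(\pi)$ is defined.

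**Theorem 4.1.** *Fix any dimension $d$ and any distinct scales $\sigma_1,\dots,\sigma_k$. For a finite rule, the following are equivalent.*

*(a) The rule is balanced.*

*(b) The rule is exact for every target and every choice of $k$ Metropolis-Hastings kernels, on every state space.*

*(c) With the given normal proposals, $\sup_{\pi\in\mathcal G}b(\pi)<1$.*

*(d) There are $\varepsilon>0$ and a target $\pi_0$, positive and continuous on a connected open set $\mathcal X\subset\mathbb R^d$ and zero elsewhere, such that the rule with the given normal proposals is exact for $\pi_0e^\phi$ whenever $\phi\in C_c^\infty(\mathcal X)$ and $\sup|\phi|<\varepsilon$.*

*When these hold, the invariant law in (b) can be chosen so that $\iota(S)$ is independent of $X$ and equals $i$ with probability $\mu D_i\mathbf 1$.*

**Remark 4.1.**

1. An exact finite rule uses the proposals just as often as it would if it were fed fair coin tosses. Condition (a) involves neither the dimension nor the scales.

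2. A sufficient condition for balance is
$$\mu M_i^+=\mu M_i^-\qquad(i=1,\dots,k).\tag{4.3}$$
Indeed, summing over $i$ gives $\mu T^+=\mu T^-=\mu$. It follows that $\mu\sum_ia_iM_i^+=\mu N(a)^{-1}$. Algorithm 2.1 satisfies (4.3). Algorithm 2.2, with a memory recording whether its first proposal was rejected, is exact without satisfying (4.3).

### 4.2 Proof of the characterization

The following lemma will separate the contributions of the different scales.

**Lemma 4.1.** *Let $\beta_0,\dots,\beta_k$ be distinct real numbers. Let each $\Phi_i(y,z)$ be a finite sum $\sum_lf_{il}(y)g_{il}(z)$, where the factors are real-analytic on $\mathbb R^d$. If $\sum_ie^{\beta_iy\cdot z}\Phi_i(y,z)\equiv0$, then every $\Phi_i\equiv0$.*

*Proof.* Relabel so that the $\beta_i$ increase. We may assume that for each $i$ the functions $f_{i1},\dots,f_{in_i}$ are linearly independent. By analyticity they are independent on the slab $\{i<y_1<i+1\}$. Choose a set $Y_i$ of $n_i$ points in this slab with $\det[f_{il}(y)]_{y\in Y_i,\,l}\ne0$.

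Let $\Delta(z)$ be the determinant with entries $e^{\beta_iy\cdot z}f_{il}(y)$, with rows indexed by $y\in\bigcup_jY_j$ and columns by $(i,l)$. Expand it along the blocks of columns at $z=(s,0,\dots,0)$. Each partition of the points into sets $Y_i'$ of sizes $n_i$ contributes a constant times $\exp(s\sum_i\beta_i\sum_{y\in Y_i'}y_1)$. By the rearrangement inequality, the partition $(Y_i)$ has strictly the largest exponent, and its coefficient is nonzero.

So $\Delta$ is a nonzero analytic function. Wherever $\Delta(z)\ne0$, the hypothesis forces all $g_{il}(z)$ to vanish. By continuity they vanish everywhere. □

*Proof of Theorem 4.1.* **(a) implies (b) and the last assertion.** Let $\mathcal H$ be the set of nonnegative $h\in L^2(\bar\pi)^{\mathcal S}$ such that $h(x)v=\mu v$ a.e. for all $v\in V$. Since $\mathbf 1\in V$, the values of such an $h$ are probability vectors. So $\mathcal H$ is nonempty, convex and weakly compact.

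Suppose first that the $a_i(\cdot)$ are bounded away from 0. Then (4.1) says that $h$ is fixed by the bounded linear operator

$$(\mathcal Lh)(y)=\sum_i\int A_i(y,dx)\,h(x)\,M_i^+N(a(y)).$$

For $h\in\mathcal H$ and $v\in V$ we have $M_i^+N(a(y))v\in V$. Hence $(\mathcal Lh)(y)v=\mu\Gamma(a(y))v=\mu v$, and $\mathcal L$ maps $\mathcal H$ into itself. Any weak limit point of the Cesàro averages of an orbit is a fixed point in $\mathcal H$.

In general, apply this argument to $(1-\delta)A_i+\delta\,\mathrm{Id}$ and take a weak limit in (4.1) as $\delta\to0$. The last assertion follows because $D_i\mathbf 1=M_i^+N(1,\dots,1)\mathbf 1\in V$.

**(b) implies (c).** This follows from uniqueness of the invariant probability.

**(c) implies (d).** Given $\pi\in\mathcal C$, choose $\pi_n\in\mathcal G$ converging to $\pi$ in $L^1(\mathbb R^d)$ and uniformly on $\mathcal X_\pi$. To obtain these, extend $\pi$ continuously, smooth it, cut it off close to $\mathcal X_\pi$, and add a small multiple of $e^{-|x|^2/2}$.

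Then $\|K_{\pi_n}(e,\cdot)-K_\pi(e,\cdot)\|\to0$ uniformly over $e\in\mathcal X_\pi\times\mathcal S$. By Lemma 3.1, $\limsup_n\nu_{\pi_n}(A\times\mathcal S)\le\nu_\pi(A\times\mathcal S)$ for $A\subset\mathcal X_\pi$, while $\bar\pi_n(A)\to\bar\pi(A)$. Hence $\liminf_nb(\pi_n)\ge b(\pi)$.

So (c) excludes case (ii) of Theorem 3.1. Case (i) gives (d), with $\pi_0$ the indicator of an open ball.

**(d) implies (a).** Perturbing $\pi_0$ and reducing $\varepsilon$, we may assume that the interval $J=(\inf_{\mathcal X}\pi_0,\sup_{\mathcal X}\pi_0)$ is nonempty. Let $\mathcal U$ be the set of targets $\pi_0e^\phi$ with $\phi$ Borel and $\sup|\phi|<\varepsilon$, with the $L^1$ topology.

For $\pi\in\mathcal U$, a bounded row-vector function $h$, $z\in\mathbb R^d$ and $t>0$, put

$$a_i(z,t)=\int q_i(z-x)\min\{1,\pi(x)/t\}\,dx,$$

$$g(z,t)=\sum_i\int q_i(z-x)\min\{1,\pi(x)/t\}\,h(x)\,dx\;M_i^+N(a(z,t)).\tag{4.4}$$

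These functions are real-analytic in $z$ and locally Lipschitz in $(z,t)$. Equation (4.1) reads $h(x)=g(x,\pi(x))$ a.e. on $\mathcal X$. One may think of $g(z,t)$ as the value $h$ would take at $z$ if the target had height $t$ at that one point.

*Step 1: continuity in the target.* Suppose that $\pi_n\to\pi$ in $\mathcal U$, and that the rule is exact for $\pi_n$ with solution $h_n$. Along a subsequence, $\pi_n\to\pi$ a.e. and $h_n$ converges weak-* in $L^\infty$ to some $h$. The integrals above converge pointwise and are locally equi-Lipschitz. So $a$ and $g$ converge locally uniformly, and

$$h_n(x)=g_n(x,\pi_n(x))\to g(x,\pi(x))\quad\text{a.e.}$$

Thus $h$ solves (4.1) for $\pi$, and its values are probability vectors.

The targets in (d) are dense in $\mathcal U$, so the rule is exact on all of $\mathcal U$. By uniqueness of $h$, the functions $a$ and $g$ depend continuously on $\pi\in\mathcal U$, for locally uniform convergence.

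For $t\in J$, the open set $G_t=\{y\in\mathcal X:|\log(\pi_0(y)/t)|<\varepsilon\}$ is nonempty. To *flatten* $\pi$ at $(y,t)$, where $y\in G_t$, means to set it equal to $t$ on a small ball around $y$. The result lies in $\mathcal U$ and tends to $\pi$ as the ball shrinks.

Let $V_0$ be the space of vectors $v$ such that $g(z,t)v$ is constant in $z$, for every $\pi\in\mathcal U$ and $t\in J$. For a flattened target, $g(z,t)\mathbf 1=1$ a.e. on the ball, and hence for all $z$ by analyticity. Shrinking the ball shows that $\mathbf 1\in V_0$.

*Step 2: an identity for each scale.* Differentiate (4.4) from the right in $t$. With $a=a(z,t)$, this gives

$$t\,\partial_t^+g(z,t)=-\sum_i\int_{\{0<\pi\le t\}}q_i(z-x)\,\frac{\pi(x)}t\,\big[h(x)M_i^+-g(z,t)M_i^-\big]\,dx\;N(a).\tag{4.5}$$

The left derivative is given by the same formula with $\{0<\pi<t\}$. Fix $v\in V_0$ and $t\in J$, and set

$$\Phi_i(y,z)=\big[g(y,t)M_i^+-g(z,t)M_i^-\big]N(a(z,t))\,v,\qquad\Psi(y,z)=\sum_iq_i(z-y)\,\Phi_i(y,z).$$

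Both one-sided derivatives of $g(z,t)v$ are constant in $z$. Taking their difference, we see that $\int_{\{\pi=t\}}\Psi(x,z)\,dx$ is constant in $z$.

Suppose that $\{\pi=t\}$ is null, as it is for all but countably many $t$. Apply the last observation to $\pi$ flattened at $(y,t)$, divide by the volume of the ball, and shrink the ball. By Step 1, $\Psi(y,z)-\Psi(y,0)=0$ for $y\in G_t$. By analyticity this holds for all $y$.

Now $q_i(z-y)$ is $e^{\beta_iy\cdot z}$ times a positive function of $y$ and a positive function of $z$. Lemma 4.1, with $\beta_0=0$ for the term $\Psi(y,0)$, shows that each $\Phi_i$ vanishes. By continuity in $t$,

$$g(y,t)M_i^+N(a(z,t))\,v=g(z,t)M_i^-N(a(z,t))\,v\tag{4.6}$$

for all $\pi\in\mathcal U$, $t\in J$, $v\in V_0$, and all $i,y,z$.

*Step 3: $V\subset V_0$.* Call $\pi$ *rich at $t$* if no nonzero polynomial in $k$ variables of degree at most $|\mathcal S|$ vanishes on $\{a(z,t):z\in\mathbb R^d\}$. We claim that for each $t\in J$ such targets are dense in $\mathcal U$.

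Flatten a given target at some $(y,t')$, with $t'\in J$ and $t'<t$. Then add a uniformly small function $\psi$ supported on the ball. This adds $t^{-1}(q_i*\psi)(z)$ to $a_i(z,t)$. Let $n$ be the dimension of the space of polynomials, and fix distinct points $z_1,\dots,z_n$. The $kn$ normal densities $q_i(z_m-\cdot)$ are distinct, hence linearly independent, and they remain so on the ball by analyticity.

As $\psi$ varies, $(a(z_1,t),\dots,a(z_n,t))$ therefore covers an open subset of $\mathbb R^{kn}$. The determinant obtained by evaluating the $n$ monomials at $n$ points is a nonzero polynomial on $\mathbb R^{kn}$. So it is nonzero for some arbitrarily small $\psi$, which proves the claim.

The right side of (4.6) does not involve $y$. Hence, for $v\in V_0$,

$$[g(y,t)-g(y',t)]\,M_i^+N(a)\,v=0$$

whenever $a=a(z,t)$ for some $z$. If $\pi$ is rich at $t$, clearing the denominator shows that this holds for all $a\in(0,1]^k$. By density and Step 1, it then holds for every $\pi\in\mathcal U$. Thus $M_i^+N(a)V_0\subset V_0$, and so $V\subset V_0$.

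*Step 4: independence of the height.* Apply the construction of Step 3 to $\pi_0$. This yields a target $\pi\in\mathcal U$ that is rich at some $t_*\in J$ and whose values on $\mathcal X$ lie in $\bar J$. We fix this target.

For positive $t\in\bar J$, let $\theta(t)$ be the restriction of $g(z,t)$ to $V$, viewed as a linear form. By Step 3 and continuity it does not depend on $z$. Moreover $h(x)=\theta(\pi(x))$ on $V$ for a.e. $x\in\mathcal X$. We show that $\theta$ is constant.

Fix $t_1\in J$. For $t\le t_1$ we have $a_i(0,t)\ge a_i(0,t_1)>0$, so $N(a(0,t))$ and $\theta(t)$ are bounded. Insert (4.6) into (4.5) at $z=0$, and use $M_i^+N(a)V\subset V$. Writing $\theta'$ for the right derivative, we obtain

$$t\,|\theta'(t)|\le C\sum_i\int_{\{0<\pi\le t\}}q_i(x)\,\frac{\pi(x)}t\,\big|\theta(\pi(x))-\theta(t)\big|\,dx\qquad(t\in J,\ t\le t_1).\tag{4.7}$$

In particular, $\omega(t)=\sup\{s|\theta'(s)|:s\in J,\ s<t\}$ is finite for $t\le t_1$, where $\sup\emptyset=0$. Let $t_0$ be the largest $t\in[\inf J,t_1]$ with $\omega(t)=0$, and suppose that $t_0<t_1$.

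If $t_0>0$, then for $t\in(t_0,t_1]$ inequality (4.7) gives

$$\omega(t)\le Ck\log(t/t_0)\,\omega(t).$$

If $t_0=0$, we use $|\theta(r)-\theta(s)|\le\omega(t)\log(s/r)$ for $r\le s<t$, together with $u\log(1/u)\le1$, to get

$$\omega(t)\le C\,\omega(t)\sum_i\int_{\{0<\pi\le t\}}q_i(x)\,dx .$$

In both cases the factor multiplying $\omega(t)$ on the right tends to 0 as $t\downarrow t_0$. So $\omega(t)=0$ for some $t>t_0$, a contradiction. Hence $\omega(t_1)=0$. Since $t_1$ is arbitrary and $\theta$ is locally Lipschitz, $\theta$ is constant.

*Step 5: conclusion.* Represent $\theta$ by a probability vector, namely a typical value of $h$. Equation (4.4) now gives $\theta v=\theta\,\Gamma(a(z,t_*))v$ for all $z$ and all $v\in V$. By richness, $\theta v=\theta\,\Gamma(a)v$ for all $a$.

It remains to identify $\theta$ with $\mu$ on $V$. The matrix

$$\Gamma_0=\Gamma(\tfrac12,\dots,\tfrac12)=\tfrac12T^+(\mathrm{Id}-\tfrac12T^-)^{-1}$$

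is stochastic and has the same invariant row vectors as $\frac12(T^++T^-)$. So the Cesàro averages of $\theta\Gamma_0^n$ converge to $\mu$. Since $\Gamma_0V\subset V$, each $\theta\Gamma_0^n$ agrees with $\theta$ on $V$. Hence $\theta=\mu$ on $V$, and (4.2) follows. □

## 5 Examples with Short Memory

For the simplest memories, the criterion can be solved explicitly. In this section "exact" refers to any of the equivalent properties in Theorem 4.1.

**Corollary 5.1.** *Consider a finite rule.*

*(i) If the memory is the current label $I_n$, the rule is exact if and only if $T^+=T^-$, that is, if it ignores the outcomes.*

*(ii) If the memory is the list of the last $r$ outcomes, the rule is exact if and only if it always uses the same proposal.*

*(iii) Suppose that the memory is $(I_{n-1},I_n)$, and that $I_{n+1}$ is drawn from $t^+(I_{n-1},I_n;\cdot)$ after an acceptance and from $t^-(I_{n-1},I_n;\cdot)$ after a rejection. The rule is exact if and only if*

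$$\sum_l\mu(l,i)\,\big[t^+(l,i;j)-t^-(l,i;j)\big]=0\qquad\text{for all }i,j.$$

*Proof.* The condition in (ii) is clearly sufficient. Those in (i) and (iii) are (4.3), so they are sufficient too.

Conversely, suppose that the rule is balanced, and let $\mu^+$ be the Cesàro limit of $\mu(T^+)^n$. Since $T^+=\Gamma(1,\dots,1)$, the vectors $\mu^+$ and $\mu$ agree on $V$. So (4.2) holds with $\mu^+$ in place of $\mu$. Differentiate it in $a_i$ at $a=(1,\dots,1)$, use $\mu^+T^+=\mu^+$, and take $v=D_j\mathbf 1$. This gives

$$\mu^+(M_i^+-M_i^-)D_j\mathbf 1=0\qquad\text{for all }i,j.\tag{5.1}$$

In (i), the vectors $D_j\mathbf 1$ span the whole space. So $\mu^+=\mu$, which has positive entries, and (5.1) gives $T^+=T^-$.

In (ii), $\mu^+$ is the point mass at the list of $r$ acceptances. If that list has label $i$, then $\mu D_i\mathbf 1=\mu^+D_i\mathbf 1=1$. As $\mu$ has full support, $\iota\equiv i$.

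In (iii), $\mu^+M_i^\pm$ is supported on the states $(i,j)$, and its entry at $(i,j)$ is $\mu^+M_i^\pm D_j\mathbf 1$. So (5.1) says that $\mu^+M_i^+=\mu^+M_i^-$. Summing over $i$ gives $\mu^+T^-=\mu^+T^+=\mu^+$. Hence $\mu^+=\mu$, and (4.3) holds. □

Roberts' rule falls under (i), and no randomization of it is exact unless the outcomes are ignored. The rule examined by Neal (2005), which shortens the step when most of the last ten proposals were rejected, falls under (ii). With any two distinct normal proposals, each of these rules has bias arbitrarily close to 1 on smooth targets with normal tails. Algorithm 2.1 falls under (iii). Remembering one earlier label is thus enough for an exact rule to respond to every outcome, although by Theorem 3.1 no memory satisfying (A1) lets an exact rule learn which scale to prefer.

## References

ANDRIEU, C. and MOULINES, É. (2006). On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.* **16** 1462–1505.

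ANDRIEU, C. and THOMS, J. (2008). A tutorial on adaptive MCMC. *Statist. Comput.* **18** 343–373.

ATCHADÉ, Y. F. and ROSENTHAL, J. S. (2005). On adaptive Markov chain Monte Carlo algorithms. *Bernoulli* **11** 815–828.

BROWN, A. and ROSENTHAL, J. S. (2024). Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.

GELFAND, A. E. and SAHU, S. K. (1994). On Markov chain Monte Carlo acceleration. *J. Comput. Graph. Statist.* **3** 261–276.

GILKS, W. R., ROBERTS, G. O. and SAHU, S. K. (1998). Adaptive Markov chain Monte Carlo through regeneration. *J. Amer. Statist. Assoc.* **93** 1045–1054.

HAARIO, H., SAKSMAN, E. and TAMMINEN, J. (2001). An adaptive Metropolis algorithm. *Bernoulli* **7** 223–242.

HOLDEN, L., HAUGE, R. and HOLDEN, M. (2009). Adaptive independent Metropolis-Hastings. *Ann. Appl. Probab.* **19** 395–413.

JARNER, S. F. and HANSEN, E. (2000). Geometric ergodicity of Metropolis algorithms. *Stochastic Process. Appl.* **85** 341–361.

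LAITINEN, P. and VIHOLA, M. (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

MILLER, M. A., AMON, L. M. and REINHARDT, W. P. (2000). Should one adjust the maximum step size in a Metropolis Monte Carlo simulation? *Chem. Phys. Lett.* **331** 278–284.

MURRAY, I. and ELLIOTT, L. T. (2012). Driving Markov chain Monte Carlo with a dependent random stream. arXiv:1204.3187.

NEAL, R. M. (2005). The short-cut Metropolis method. arXiv:math/0508060.

ROBERTS, G. O., GELMAN, A. and GILKS, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7** 110–120.

ROBERTS, G. O. and ROSENTHAL, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* **44** 458–475.

TIERNEY, L. and MIRA, A. (1999). Some adaptive Monte Carlo methods for Bayesian inference. *Statist. Med.* **18** 2507–2515.
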